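# A sharp rate test for norm convergence of the gradient-projection algorithm

Claude

*Autonomous unpublished manuscript*

For a solvable smooth convex problem in a Hilbert space, the relaxed gradient-projection algorithm with the usual parameters converges weakly, with objective error $O(1/n)$. We determine how much faster the error must decay before the iterates are forced to converge in norm. Let $\varepsilon$ be positive and nonincreasing, with subexponential decay. An error $O(\varepsilon(n))$ guarantees norm convergence on all such problems if and only if $\sum_n\sqrt{\varepsilon(n)/n}<\infty$. In particular, the rate $1/(n\log^p n)$ suffices exactly when $p>2$. For regularly varying rates we obtain corresponding sharp tests for FISTA and for alternating projections. We also show that a Kurdyka–Łojasiewicz gradient inequality with a nondecreasing modulus $\psi(v)=O(\sqrt v)$ guarantees norm convergence of gradient descent only if $1/\psi$ is integrable at zero.

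AMS subject classifications: Primary 90C25, 47J25; secondary 47H09, 65K05.

Keywords and phrases: Gradient-projection, norm convergence, rate of convergence, FISTA, alternating projections, Kurdyka–Łojasiewicz inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\to\mathbb R$ be convex and $L$-smooth, that is, differentiable with $L$-Lipschitz gradient. We consider the problem

$$\min\{f(x):x\in C\}. \tag{1}$$

Its solution set $S$ is assumed nonempty, and its optimal value is denoted by $f^*$. Starting from $x_0\in C$, the relaxed gradient-projection algorithm (RGPA) computes

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)),\quad n\ge0. \tag{2}$$

For $\alpha_n\equiv1$ this is the classical gradient-projection algorithm [14]. We write $e_n=f(x_n)-f^*$. Our starting point is the following result of Xu.

**Theorem 1.1.** [18, Theorems 3.1 and 3.3] *Suppose that*

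$$0<\inf_n\alpha_n\le\sup_n\alpha_n\le1,\qquad 0<\inf_n\gamma_n\le\sup_n\gamma_n<2/L. \tag{3}$$

*Then the iterates (2) have a weak limit in $S$, and $e_n=O(1/n)$.*

Alternating projections are a special case of (2). Hence, as observed in [17], the next theorem shows that the convergence need not be in norm.

**Theorem 1.2.** [13] *There are a closed hyperplane $A$ and a closed convex cone $B$ in $\ell^2$, with $A\cap B=\{0\}$, such that some sequence $x_{n+1}=P_AP_Bx_n$ does not converge in norm.*

See [15, 6] for further constructions. Counterexamples are also known for gradient flows [3], for the proximal point algorithm [12, 4] and, recently, for FISTA [11]. The usual remedy, used in [17, 18], is to add a viscosity term.

Theorem 1.1 gives a rate for the values and a mode of convergence for the iterates. We ask how the two are related: which rates make viscosity unnecessary? The answer depends on the integral

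$$J(\varepsilon)=\int_1^\infty\sqrt{\frac{\varepsilon(t)}{t}}\,dt. \tag{4}$$

An elementary estimate shows that, for nonincreasing $\varepsilon$, the conditions $e_n=O(\varepsilon(n))$ and $J(\varepsilon)<\infty$ give a trajectory of finite length. The relation between length and objective values was studied by Siegel and Wojtowytsch [16], the closest earlier work known to us. They proved that convex gradient flows of finite length satisfy $\liminf_{t\to\infty}t\log^2t\,(f(x(t))-f^*)=0$, and that slower decay occurs in Hilbert space. Their slow examples are quadratic, however, and still converge in norm. They therefore leave room for a much weaker rate condition to imply norm convergence.

The main purpose of this paper is to rule this out. Let $\varepsilon$ be nonincreasing and subexponential, with $J(\varepsilon)=\infty$. We construct a problem with a unique solution on which $e_n=o(\varepsilon(n))$, uniformly over bounded sets of initial points, while norm convergence fails on a nonempty open set of initial points (Theorem 3.1 and Corollary 3.2). For regularly varying rates we prove analogous tests for inertial methods (Theorem 3.3) and for alternating projections (Corollary 3.3). On the logarithmic scale the results read as follows.

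| Method | Estimate | Guarantees norm convergence exactly when |
|---|---|---|
| RGPA under (3) | $e_n=O(n^{-1}\log^{-p}n)$ | $p>2$ |
| FISTA | $e_n=O(n^{-2}\log^{-p}n)$ | $p>2$ |
| Alternating projections, $A\cap B\neq\emptyset$ | $d(x_n,B)=O(n^{-1/2}\log^{-p}n)$ | $p>1$ |

We also prove that the integrability requirement in the Kurdyka–Łojasiewicz inequality is sharp for norm convergence, among nondecreasing moduli with $\psi(v)^2\le Lv$ (Theorem 3.2).

As in [3, 13, 15], our examples exploit the fact that a small turn costs only a second-order loss of norm. The use of nested convex sets to control gradient inequalities goes back at least to [8]. Here we do not compute any trajectory. We use a nested family of cones to obtain a uniform rate, and then deduce the failure of norm convergence from that rate.

## 2. Preliminaries

A *rate* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,\infty)$. It is *subexponential* if $t^{-1}\log\varepsilon(t)\to0$, and *regular* if $\varepsilon(2t)/\varepsilon(t)$ has a positive limit as $t\to\infty$. Regularly varying rates are regular, and regular rates are subexponential. For any $Q>1$, monotonicity gives

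$$J(\varepsilon)<\infty\iff\sum_{n\ge1}\sqrt{\varepsilon(n)/n}<\infty\iff\sum_{j\ge1}\sqrt{Q^j\varepsilon(Q^j)}<\infty .$$

We allow more parameters than (3). Put $\lambda_n=\alpha_n\gamma_n$ and $\tau_n=\sum_{k<n}\lambda_k$. The parameters are *admissible* if

$$0<\alpha_n\le1,\qquad\gamma_n>0,\qquad\sup_n\lambda_n<2/L,\qquad\tau_n\to\infty. \tag{5}$$

When $C=H$, algorithm (2) is $x_{n+1}=x_n-\lambda_n\nabla f(x_n)$. The *length* of $(x_n)$ is $\sum_n\|x_{n+1}-x_n\|$.

We use the following standard facts [5]. The mapping $I-\lambda\nabla f$ is nonexpansive for $0\le\lambda\le2/L$. If $K$ is nonempty, closed and convex, then $\frac12d(\cdot,K)^2$ is convex and $1$-smooth, with gradient $I-P_K$. If $K$ is also a cone, then $d(\cdot,K)$ is sublinear and $\|P_Kx\|\le\|x\|$. For a continuous convex function $F$, the Moreau envelope

$$f(x)=\min_{p\in H}\Big\{F(p)+\frac L2\|x-p\|^2\Big\} \tag{6}$$

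is convex and $L$-smooth, with the same minimizers and minimum value as $F$. The minimizing point $p$ depends nonexpansively on $x$, and $\nabla f(x)=L(x-p)\in\partial F(p)$.

The first lemma is essentially contained in the proof of [18, Theorem 3.3].

**Lemma 2.1.** *Let the parameters in (2) be admissible, and put $\nu=1-\frac L2\sup_n\lambda_n$. Then*

$$\nu\,\|x_{n+1}-x_n\|^2/\lambda_n\le e_n-e_{n+1}. \tag{7}$$

*If $\sup_n\gamma_n<\infty$ or $C=H$, then $\sum_n\lambda_ne_n<\infty$.*

*Proof.* Put $g_n=\nabla f(x_n)$, $p_n=P_C(x_n-\gamma_ng_n)$ and $D_n=x_{n+1}-x_n=\alpha_n(p_n-x_n)$. The projection inequality reads

$$\langle p_n-x_n,p_n-z\rangle\le\gamma_n\langle g_n,z-p_n\rangle,\quad z\in C. \tag{8}$$

Taking $z=x_n$ gives $\|D_n\|^2\le-\lambda_n\langle g_n,D_n\rangle$. By $L$-smoothness,

$$e_n-e_{n+1}\ge-\langle g_n,D_n\rangle-\tfrac L2\|D_n\|^2\ge-\nu\langle g_n,D_n\rangle ,$$

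and (7) follows. For $z\in S$, inequality (8) and convexity give

$$\langle D_n,x_n-z\rangle\le-\lambda_ne_n-\gamma_n\langle g_n,D_n\rangle-\|D_n\|^2/\alpha_n .$$

Hence $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\lambda_ne_n+2\gamma_n(e_n-e_{n+1})/\nu$. Summation proves the last claim when $(\gamma_n)$ is bounded. If $C=H$, replace $(\alpha_n,\gamma_n)$ by $(1,\lambda_n)$. □

**Lemma 2.2.** *Let $(T_n)$ increase strictly to $\infty$, with $T_{n+1}\le3T_n$ for large $n$. Let $n_j$ be the first index with $T_{n_j}\ge16^j$. Suppose that $\ell_n\ge0$ and*

$$\sum_{k\ge n}\frac{\ell_k^2}{T_{k+1}-T_k}\le w_n\quad(n\ge0),\qquad\sum_j4^j\sqrt{w_{n_j}}<\infty .$$

*Then $\sum_n\ell_n<\infty$.*

*Proof.* For large $j$ we have $T_{n_j}<3\cdot16^j$. By the Cauchy–Schwarz inequality,

$$\sum_{n_j\le k<n_{j+1}}\ell_k\le\sqrt{T_{n_{j+1}}w_{n_j}}\le7\cdot4^j\sqrt{w_{n_j}}.\qquad\square$$

**Lemma 2.3.** *Let $(b_j)_{j\ge1}$ be positive and nondecreasing, with $\sum_j2^{-j}b_j=\infty$. There is a positive nondecreasing sequence $(a_j)_{j\ge1}$ such that*

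$$\sum_j2^{-j}a_j=\infty,\qquad\sum_j(2^{-j}a_j)^2<\infty, \tag{9}$$

*and $a_{j+r}/b_j\to0$ for every fixed integer $r\ge0$.*

*Proof.* Put $m_j=\min\{b_j,2^j\}$ for $j\ge1$, and $m_j=m_1$ for $j\le0$. This sequence is nondecreasing and $\sum_{j\ge1}2^{-j}m_j=\infty$, so $m_j\to\infty$. For $k\ge1$, let $N_k$ be the least integer with $\sum_{j=1}^{N_k}2^{-k-j}m_{j-k}\ge1$. Define

$$a_j^{(k)}=2^{-k}m_{\min\{j,N_k\}-k},\qquad a_j=\sum_{k\ge1}a_j^{(k)}\le m_j .$$

Then $(a_j)$ is positive and nondecreasing. The terms of $(2^{-j}a_j^{(k)})_{j\ge1}$ are at most $2^{-k}$, and their sum lies between $1$ and $1+2\cdot2^{-k}\le2$. The $\ell^2$-norm of this sequence is therefore at most $2^{(1-k)/2}$. Summing over $k$ proves (9).

For fixed $k$, the ratio $a^{(k)}_{j+r}/m_j$ tends to $0$, and it is at most $2^{-k}$ when $k\ge r$. Dominated convergence proves the last claim. □

All our examples are built from the following cones.

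**Lemma 2.4.** *Every infinite-dimensional Hilbert space contains a decreasing family $(K_s)_{s\ge0}$ of nonzero closed convex cones such that $\bigcap_sK_s=\{0\}$ and*

$$d(u,K_t)\le(t-s)\|u\|,\qquad u\in K_s,\quad t\ge s. \tag{10}$$

*Proof.* By an isometric embedding, it suffices to work in $L^2(\mathbb R)$. Let

$$K_s=\{u\in W^{1,2}(\mathbb R):\ |u'|\le u\text{ a.e. on }\mathbb R,\quad u'=u\text{ a.e. on }(-\infty,s)\}.$$

These convex cones decrease with $s$, and $K_s$ contains $e^{-|\cdot-s|}$. An $L^2$-convergent sequence in $K_s$ is bounded in $W^{1,2}$, and hence converges weakly there to the same limit. Since $K_s$ is closed and convex in $W^{1,2}$, it is thus closed in $L^2$.

A function lying in every $K_s$ satisfies $u'=u$ on $\mathbb R$ and is square integrable, so it vanishes. Finally, if $u\in K_s$ and $h=t-s$, then $u(\cdot-h)\in K_t$ and $\|u(\cdot-h)-u\|\le h\|u'\|\le h\|u\|$. □

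**Proposition 2.1.** *Let $H$ be infinite-dimensional, let $L>0$, and let $(a_j)$ be a positive nondecreasing sequence satisfying (9). There is a convex $L$-smooth function $f$ on $H$, with unique minimizer $0$ and $f(0)=0$, that has the following properties.*

*(i) If $R>0$, $\|x\|\le R$ and $f(x)\ge4R\,2^{-j}$, then*

$$\|\nabla f(x)\|^2\ge\min\{1/(4a_j^2),\,Lf(x)\}.$$

*(ii) Fix $C=H$, admissible parameters and $R>0$. There is a constant $c$ such that, for all $n\geq0$, $j\geq1$ and $\|x_0\|\le R$,*

$$f(x_n)\ge4R\,2^{-j}\quad\Longrightarrow\quad\tau_n\le c\sum_{i=1}^j(1+2^{-i}a_i^2).$$

*(iii) For $C=H$ and any admissible parameters, there is a nonempty open set of initial points from which (2) converges weakly to $0$ but not in norm.*

*Proof.* Put $s_j=\sum_{i\le j}2^{-i}a_i$ and

$$F(x)=\sup_{j\ge1}\frac{d(x,K_{s_j})}{a_j}.$$

This function is sublinear and $(1/a_1)$-Lipschitz. It vanishes only at $0$, because $s_j\to\infty$. By (10) and the monotonicity of $(a_j)$,

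$$F(u)\le\|u\|\sup_{i>j}\frac1{a_i}\sum_{l=j+1}^i2^{-l}a_l\le2^{-j}\|u\|,\qquad u\in K_{s_j}. \tag{11}$$

Let $f$ be the envelope (6), so that $0\le f\le F$. Given $x$, let $p$ attain the minimum in (6) and put $g=\nabla f(x)\in\partial F(p)$. Then $\|p\|\le\|x\|$, and $\langle g,p\rangle=F(p)$ by homogeneity. Consequently,

$$f(x)=F(p)+\frac{\|g\|^2}{2L},\qquad\langle g,x\rangle=F(p)+\frac{\|g\|^2}{L}\le2f(x). \tag{12}$$

(i) Suppose that $\|g\|^2<Lf(x)$. Then $F(p)>f(x)/2\ge2R\,2^{-j}$. For $u=P_{K_{s_j}}p$, estimate (11) gives $F(u)\le F(p)/2$. Hence

$$\tfrac12F(p)\le F(p)-F(u)\le\|g\|\,d(p,K_{s_j})\le\|g\|\,a_jF(p),$$

and so $\|g\|\ge1/(2a_j)$.

(ii) Nonexpansiveness gives $\|x_n\|\le R$, and thus $e_n\le R/a_1$. Set

$$I_1=\{n:e_n\ge2R\},\qquad I_j=\{n:4R\,2^{-j}\le e_n<8R\,2^{-j}\}\quad(j\ge2).$$

These are consecutive, possibly empty, intervals of integers, since $(e_n)$ is nonincreasing. The total decrease of $e_n$ over the steps in $I_j$ is at most $2^{-j}\max\{8R,2R/a_1\}$. On the other hand, (7) and (i) give

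$$e_n-e_{n+1}\ge\nu\lambda_n\min\{1/(4a_j^2),\,4LR\,2^{-j}\},\qquad n\in I_j .$$

It follows that

$$\sum_{n\in I_j}\lambda_n\le c\,(1+2^{-j}a_j^2), \tag{13}$$

where $c$ is independent of $j$ and $x_0$. If $e_n\ge4R\,2^{-j}$, then $0,\dots,n$ all belong to $I_1\cup\dots\cup I_j$. This proves (ii).

(iii) By (ii) we have $e_n\to0$. The bounded sequence $(x_n)$ therefore converges weakly to the unique minimizer $0$. Take $R=1$ in (13), and choose $N\ge2$ so large that

$$8c\sum_{j\ge N}\big(2^{-j}+(2^{-j}a_j)^2\big)\le\frac1{32}.$$

The open set $U=\{x:\frac12<\|x\|<1,\ f(x)<8\cdot2^{-N}\}$ is nonempty by (11). If $x_0\in U$, every index with $e_n>0$ lies in some $I_j$ with $j\ge N$. Thus (13) gives $\sum_n\lambda_ne_n\le1/32$. By (12),

$$\|x_{n+1}\|^2\ge\|x_n\|^2-2\lambda_n\langle\nabla f(x_n),x_n\rangle\ge\|x_n\|^2-4\lambda_ne_n .$$

Hence $\|x_n\|^2\ge1/8$ for every $n$. □

We shall also study the inertial algorithm

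$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(y_n-\gamma\nabla f(y_n)),\quad n\ge0, \tag{14}$$

where $x_{-1}=x_0\in C$ and

$$0<\gamma\le\frac1L,\qquad\beta_n=\frac{t_n-1}{t_{n+1}},\qquad1\le t_n\le t_{n+1},\qquad t_{n+1}^2-t_{n+1}\le t_n^2. \tag{15}$$

Its time scale is $T_n=t_0^2+t_1+\dots+t_n$; compare [1]. FISTA [7] and the Chambolle–Dossal rules [10] satisfy (15), with $T_n\asymp n^2$. So does any constant momentum in $[0,1)$, with $T_n\asymp n$.

Condition (15) implies $t_{n+1}\le t_n+1$ and, by induction, $t_n^2\le T_n$. Therefore

$$t_{n+1}\le2t_n,\qquad T_{n+1}\le3T_n,\qquad0\le\beta_n\le1-\frac1{t_{n+1}}\le\frac{T_n}{T_{n+1}}. \tag{16}$$

When analyzing (14) we replace $f$ by $\gamma f$, and so assume that $\gamma=1$ and $f$ is $1$-smooth. We then have [7, Lemma 2.3]

$$f(x_{n+1})+\tfrac12\|x_{n+1}-u\|^2\le f(u)+\tfrac12\|y_n-u\|^2,\quad u\in C.$$

Put $V_n=\frac12\|x_n-x_{n-1}\|^2$ and $W_n=e_n+V_n$. The choice $u=x_n$ gives

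$$W_{n+1}\le e_n+\beta_n^2V_n\le W_n. \tag{17}$$

The next proof uses the energy of [7]. It also uses the additional dissipation that comes from convexity of $\sqrt f$, an effect known from work on Nesterov's dynamics [2].

**Proposition 2.2.** *Let $(\delta_j)_{j\ge1}$ be positive, with*

$$\delta_{j+1}/\delta_j\to1,\qquad\sum_j\delta_j^2<\infty. \tag{18}$$

*Let $f\ge0$ be convex and $L$-smooth. Assume the following.*

*(a) The function $\sqrt f$ is sublinear and vanishes only at $0$, and $\inf_{\|x\|=1}f(x)=0$.*

*(b) There is $M$ such that, for every $x\in H$ and $j\ge1$, some $u\in H$ satisfies*

$$\|x-u\|^2\le M2^jf(x),\qquad f(u)\le M2^{-j}\delta_j^2\|x\|^2.$$

*Consider (14)–(15) with $C=H$, and put $\omega_n=\delta_j^2$ when $2^{j-1}\le T_n<2^j$. Then*

$$f(x_n)\le M'\|x_0\|^2\,\omega_n/T_n,$$

*with $M'$ independent of $n$ and $x_0$. Moreover, from a nonempty open set of initial points, $(x_n)$ converges weakly to $0$ but not in norm.*

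*Proof.* Normalize $\gamma$ as above. By homogeneity we may take $\|x_0\|=1$, so that $W_0=f(x_0)\le\frac12$. All constants below are independent of $x_0$.

*Step 1: energy estimates.* Put $g_n=\nabla f(y_n)$ and $z_n=x_n+(t_n-1)(x_n-x_{n-1})$. Writing $t=t_{n+1}$, we have

$$z_n=y_n+(t-1)(y_n-x_n),\qquad z_{n+1}=z_n-tg_n .$$

For any $u\in H$, convexity of $\sqrt f$ gives

$$\langle g_n,y_n-u\rangle\ge2f(y_n)-2\sqrt{f(y_n)f(u)}\ge\tfrac32f(y_n)-2f(u).$$

This also holds when $f(y_n)=0$, since then $g_n=0$. Using $e_{n+1}\le f(y_n)-\frac12\|g_n\|^2$, we obtain

$$\begin{aligned}\tfrac32e_{n+1}&\le2f(u)+\langle g_n,y_n-u\rangle-\tfrac12\|g_n\|^2,\\ e_{n+1}&\le e_n+\langle g_n,y_n-x_n\rangle-\tfrac12\|g_n\|^2.\end{aligned}$$

Multiply these inequalities by $t$ and $t(t-1)$, respectively, and add them. Since $t(t-1)\le t_n^2$, the quantity $E_n(u)=t_n^2e_n+\frac12\|z_n-u\|^2$ satisfies

$$E_{n+1}(u)+\tfrac12t_{n+1}e_{n+1}\le E_n(u)+2t_{n+1}f(u). \tag{19}$$

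Taking $u=0$ gives $\|z_n\|^2\le1+t_0^2$. The same bound holds for $\|x_n\|^2$, because $x_{n+1}$ is a convex combination of $x_n$ and $z_{n+1}$.

Next, (15)–(17) imply

$$t_{n+1}^2W_{n+1}\le(t_n^2+2t_n)e_n+(t_n^2-t_n)V_n=t_n^2W_n+3t_ne_n-t_nW_n .$$

Summing this inequality and (19) yields, for $N>m$,

$$\sum_{n=m+1}^Nt_nW_n\le3T_mW_m+6E_m(u)+12T_Nf(u).$$

Also $E_m(u)\le2T_mW_m+\|x_m-u\|^2$. Choose $u$ by (b), with $x=x_m$ and $2^{j-1}\le T_m<2^j$. For $A_n=T_nW_n$ we get

$$\sum_{n=m+1}^N\frac{t_n}{T_n}A_n\le c\Big(A_m+\frac{T_N}{T_m}\,\omega_m\Big), \tag{20}$$

with $c>0$ independent of $m$ and $N$.

*Step 2: the rate.* Put $\rho=\exp(12c)$. Given $m$, let $N$ be the first index with $T_N\ge\rho T_m$. Then $T_N\le3\rho T_m$. By (16), $t_n/T_n\ge\frac13\log(T_n/T_{n-1})$, so the weights on the left of (20) have sum at least $4c$. Hence there is $m'>m$ with

$$T_{m'}\le3\rho T_m,\qquad A_{m'}\le\tfrac14A_m+\rho\,\omega_m .$$

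By (18), there is $m_0$ such that $\omega_m\le2\omega_n$ whenever $m_0\le m\le n$ and $T_n\le3\rho T_m$. For $m\ge m_0$ it follows that

$$A_{m'}/\omega_{m'}\le\tfrac12A_m/\omega_m+2\rho .$$

Iterate $m\mapsto m'$, starting from $m_0$. Along the resulting indices, $A_m/\omega_m$ is at most $\max\{T_{m_0}/(2\omega_{m_0}),4\rho\}$. For $m\le n\le m'$, the monotonicity of $(W_n)$ gives $A_n/\omega_n\le6\rho A_m/\omega_m$. For $n<m_0$ we use $W_n\le\frac12$. Altogether,

$$W_n\le M'\omega_n/T_n,\quad n\ge0. \tag{21}$$

In particular $f(x_n)\to0$, so $x_n\to0$ weakly. Also $\|z_n-x_n\|^2\le2T_nW_n\to0$.

*Step 3: the norm stays away from zero.* Homogeneity gives $\langle g_n,y_n\rangle=2f(y_n)$. From $x_{n+1}=y_n-g_n$ we get

$$2\langle g_n,y_n-x_n\rangle=\|g_n\|^2+2\beta_n^2V_n-2V_{n+1}.$$

Expanding $\|z_n-tg_n\|^2$, again with $t=t_{n+1}$, gives the identity

$$\|z_{n+1}\|^2-2t(t-1)V_{n+1}=\|z_n\|^2-2t(t-1)\beta_n^2V_n-4tf(y_n)+t\|g_n\|^2 .$$

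Here $t(t-1)\beta_n^2\le t_n(t_n-1)$. By (a) and the bound $f\le\frac12\|\cdot\|^2$, we also have $f(y_n)\le2e_n+2f(y_n-x_n)\le2W_n$. Summing the identity and using (21), we conclude that

$$\|z_n\|^2\ge1-8\sum_{k\ge0}t_{k+1}\min\{f(x_0),\,M'\omega_k/T_k\}. \tag{22}$$

Grouping the indices with $2^{j-1}\le T_k<2^j$ shows that $\sum_kt_{k+1}\omega_k/T_k\le6\sum_j\delta_j^2<\infty$. By dominated convergence, there is $\eta>0$ such that the right side of (22) is at least $\frac12$ whenever $f(x_0)<\eta$.

Thus $\liminf_n\|x_n\|^2\ge\frac12\|x_0\|^2$ for all $x_0$ in $\{x:f(x)<\eta\|x\|^2\}$. This set is open, and it is nonempty by (a). □

## 3. Main results

We begin with the test for RGPA. The function in part (ii) does not depend on the parameters of the algorithm.

**Theorem 3.1.** *Let $\varepsilon$ be a rate.*

*(i) Suppose that $J(\varepsilon)<\infty$. If a sequence (2) with admissible parameters satisfies $e_n=O(\varepsilon(\tau_n))$, then it has finite length and converges in norm to a point of $S$.*

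*(ii) Suppose that $J(\varepsilon)=\infty$ and that $\varepsilon$ is subexponential. Let $H$ be infinite-dimensional, $C=H$ and $L>0$. There is a convex $L$-smooth function $f$, with unique minimizer $0$ and $f(0)=0$, such that for every choice of admissible parameters*

$$\sup_{\|x_0\|\le R}f(x_n)=o(\varepsilon(\tau_n))\quad\text{for all }R>0,$$

*while $(x_n)$ converges weakly but not in norm from a nonempty open set of initial points.*

*Proof.* (i) By (7), Lemma 2.2 applies with $T_n=\tau_n$, $\ell_n=\|x_{n+1}-x_n\|$ and $w_n=e_n/\nu$. Indeed, $w_{n_j}=O(\varepsilon(16^j))$ and $\sum_j4^j\sqrt{\varepsilon(16^j)}<\infty$. So the length is finite. The limit belongs to $S$ because $e_n\to0$.

(ii) If $\inf\varepsilon>0$, replace $\varepsilon$ by $1/(1+t)$. Then replace $\varepsilon$ by $\min\{1,\varepsilon/\varepsilon(1)\}$. We may thus assume that $\varepsilon\le1$, $\varepsilon(1)=1$ and $\varepsilon(t)\to0$. Put

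$$\theta_0=0,\qquad\theta_j=\sup\{t:\varepsilon(t)\ge2^{-j}\}\quad(j\ge1).$$

These numbers are finite and nondecreasing, with $\theta_1\ge1$ and $\theta_j\to\infty$. Since $\varepsilon(\theta_j+1)<2^{-j}$ and $\varepsilon$ is subexponential, $j=o(\theta_j)$.

Define a positive nondecreasing sequence $(b_j)$ by

$$b_j^2=\sum_{i=1}^j2^i(\theta_i-\theta_{i-1}).$$

On $(\theta_{j-1},\theta_j]$ we have $\varepsilon\le2^{1-j}$. Therefore

$$\infty=J(\varepsilon)\le2\sqrt2\sum_j2^{-j/2}\sqrt{\theta_j-\theta_{j-1}}\le2\sqrt2\sum_j2^{-j}b_j .$$

Changing the order of summation also gives $\sum_{i\le j}2^{-i}b_i^2\le2\theta_j$.

Take $(a_j)$ from Lemma 2.3 and $f$ from Proposition 2.1. Only the rate remains to be checked. Fix admissible parameters, $R>0$ and an integer $r\ge0$. Since $a_{i+r}=o(b_i)$, the preceding estimates show that

$$\sum_{i=1}^{j+r}(1+2^{-i}a_i^2)=o(\theta_j)\quad(j\to\infty).$$

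By Proposition 2.1(ii), for all large $j$ and all $\|x_0\|\le R$, the inequality $\tau_n\ge\theta_j$ implies $f(x_n)<4R\,2^{-j-r}$.

For large $n$, choose $j$ with $\theta_j\le\tau_n<\theta_{j+1}$. Then $\varepsilon(\tau_n)\ge2^{-j-1}$, and hence

$$\sup_{\|x_0\|\le R}f(x_n)\le8R\,2^{-r}\varepsilon(\tau_n).$$

Since $r$ is arbitrary, the proof is complete. □

For subexponential errors, the next corollary shows that their asymptotics can guarantee norm convergence only by guaranteeing finite length.

**Corollary 3.1.** *Suppose that a sequence (2) with admissible parameters has infinite length, and that $\log e_n=o(\tau_n)$. Then there is another problem (1), with the same $L$, on which the same parameters generate a sequence that does not converge in norm and whose errors $e_n'$ satisfy $e_n'/e_n\to1$.*

*Proof.* Set $\varepsilon(t)=e_n$ for $\tau_n\le t<\tau_{n+1}$. This is a subexponential rate, and $J(\varepsilon)=\infty$ by Theorem 3.1(i). Let $h$ be the function on $\ell^2$ given by Theorem 3.1(ii). Minimize $f(x)+h(w)$ over $C\times\ell^2$, with $w_0$ in the open set provided by that theorem. The algorithm acts on the two components separately, and $h(w_n)=o(e_n)$. □

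**Corollary 3.2.** *Fix $L>0$ and parameters satisfying (3).*

*(i) Let $\varepsilon$ be a subexponential rate. The estimate $e_n=O(\varepsilon(n))$ implies norm convergence for all problems (1) and all initial points if and only if $\sum_n\sqrt{\varepsilon(n)/n}<\infty$.*

*(ii) Let $\varepsilon$ be a regular rate. Some problem (1) has a sequence (2) that does not converge in norm and satisfies $e_n\asymp\varepsilon(n)$ if and only if*

$$\sum_n\varepsilon(n)<\infty\quad\text{and}\quad\sum_n\sqrt{\varepsilon(n)/n}=\infty .$$

*In particular, norm convergence can fail with $e_n\asymp1/(n\log^pn)$ exactly when $1<p\le2$.*

*Proof.* Under (3) we have $\tau_n\asymp n$. Part (i) follows by applying Theorem 3.1 to rates $t\mapsto\varepsilon(ct)$ with suitable $c>0$. Necessity in (ii) follows from (i) and Lemma 2.1.

Conversely, after dyadic condensation, the two series conditions and the ratio test force $\varepsilon(2t)/\varepsilon(t)\to\frac12$. On $\ell^2$ consider

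$$q(w)=\frac L8\sum_{j\ge1}2^{-j}w(j)^2,\qquad w_0(j)=\sqrt{2^j\varepsilon(2^j)}.$$

The point $w_0$ belongs to $\ell^2$ because $\sum_n\varepsilon(n)<\infty$. The iterates are $w_n(j)=w_0(j)\prod_{k<n}(1-L2^{-j-2}\lambda_k)$. Thus $q(w_n)$ lies between two expressions of the form

$$\frac L8\sum_j\varepsilon(2^j)\exp(-cn2^{-j}),\qquad c>0.$$

Let $2^N\le n<2^{N+1}$. The term $j=N$ gives a lower bound of order $\varepsilon(n)$. The ratio $\varepsilon(2^j)/\varepsilon(2^N)$ is $O((2/3)^{j-N})$ for $j\ge N$ and $O(3^{N-j})$ for $j\le N$, which gives an upper bound of the same order.

Hence $q(w_n)\asymp\varepsilon(n)$. Add $q$, on a separate factor, to the counterexample provided by (i). □

**Remark 3.1.** The subexponential assumption cannot simply be deleted from Theorem 3.1(ii). If $C=H$, then $\|\nabla f\|^2\le2L(f-f^*)$, so $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. For a constant step $\lambda<1/L$ this gives $e_n\ge(1-L\lambda)^{2n}e_0$. Yet a step function $\varepsilon$ can satisfy both $J(\varepsilon)=\infty$ and $\varepsilon(n\lambda)\le\exp(-n^2)$ for infinitely many $n$.

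We next turn to a condition on $f$ itself. Let $C=H$, and let $\psi:(0,1]\to(0,\infty)$ be nondecreasing. We say that $f$ satisfies the *gradient inequality with modulus $\psi$* if, for every bounded set $B$, there is $\eta\in(0,1]$ such that

$$\|\nabla f(x)\|\ge\psi(f(x)-f^*)\quad\text{whenever }x\in B\text{ and }0<f(x)-f^*<\eta. \tag{23}$$

When $1/\psi$ is integrable at $0$, this is a Kurdyka–Łojasiewicz inequality. Part (i) below is the familiar consequence of that inequality [8, 9], included for comparison.

**Theorem 3.2.** *Let $C=H$, and let $\psi$ be as above.*

*(i) If $\int_0^1dv/\psi(v)<\infty$ and $f$ satisfies (23), then every sequence (2) with admissible parameters converges in norm.*

*(ii) Suppose that $\int_0^1dv/\psi(v)=\infty$, that $\psi(v)^2\le Lv$ for small $v$, and that $H$ is infinite-dimensional. There is a convex $L$-smooth function with a unique minimizer that satisfies (23) and for which, under any admissible parameters, norm convergence fails from a nonempty open set of initial points.*

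*Proof.* (i) Let $B$ be a closed ball centered at a solution and containing $x_0$. It is invariant under the iteration and under the gradient flow. If $x\in B$ and $f(x)-f^*<\eta$, then (23) bounds the length of the flow from $x$ by $\int_0^{f(x)-f^*}dv/\psi(v)$. The same integral therefore bounds $d(x,S)$.

Lemma 2.1 gives $e_n\to0$, so $d(x_n,S)\to0$. By nonexpansiveness, $\|x_m-x_n\|\le2d(x_n,S)$ for $m\ge n$.

(ii) The nondecreasing sequence $b_j=1/\psi(2^{-j})$ satisfies $\sum_j2^{-j}b_j=\infty$. Take $(a_j)$ from Lemma 2.3 and $f$ from Proposition 2.1. Fix an integer $r\ge0$, and suppose that $\|x\|\le2^r$ and $2^{-j-1}\le f(x)<2^{-j}$. Proposition 2.1(i) gives

$$\|\nabla f(x)\|\ge\min\Big\{\frac1{2a_{j+r+3}},\ \sqrt{Lf(x)}\Big\}.$$

For large $j$ we have $2a_{j+r+3}\le b_j$, so the right side is at least $\psi(f(x))$. This proves (23). Proposition 2.1(iii) completes the proof. □

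**Remark 3.2.** Every $L$-smooth function satisfies $\|\nabla f\|^2\le2L(f-f^*)$, so the size restriction on $\psi$ in (ii) is necessary up to a constant. For a modulus equal to $v\log^p(1/v)$ near $0$, the theorem says that (23) guarantees norm convergence exactly when $p>1$.

The integral (4) also governs inertial methods, once time is measured by $T_n$.

**Theorem 3.3.** *Let $\varepsilon$ be a rate.*

*(i) Suppose that $J(\varepsilon)<\infty$. If a sequence generated by (14)–(15) satisfies $e_n=O(\varepsilon(T_n))$, then it has finite length and converges in norm to a point of $S$.*

*(ii) Suppose that $J(\varepsilon)=\infty$ and that $\varepsilon$ is regular. Let $H$ be infinite-dimensional, $C=H$ and $L>0$. There is a convex $L$-smooth function $f$, with unique minimizer $0$ and $f(0)=0$, with the following property. For every choice of parameters (15) there is a constant $M$ such that*

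$$f(x_n)\le M\|x_0\|^2\varepsilon(T_n)\qquad(n\ge0,\ x_0\in H),$$

*while $(x_n)$ converges weakly but not in norm from a nonempty open set of initial points.*

*Proof.* (i) Normalize $\gamma=1$, and suppose that $e_n\le M\varepsilon(T_n)$. By (17), $W_{n+1}\le\beta_n^2W_n+(1-\beta_n^2)e_n$. Iterating this and using (16) gives

$$W_n\le(T_m/T_n)^2W_m+M\varepsilon(T_m),\qquad n\ge m.$$

Take $n_j$ as in Lemma 2.2, and put $\sigma_j=4^j\sqrt{W_{n_j}}$. For large $j$ we have $T_{n_j}/T_{n_{j+1}}\le3/16$, and therefore

$$\sigma_{j+1}\le\tfrac34\sigma_j+4^{j+1}\sqrt{M\varepsilon(16^j)}.$$

Hence $\sum_j\sigma_j<\infty$. By (16) and (17), we also have

$$\frac{\|x_n-x_{n-1}\|^2}{T_{n+1}-T_n}\le2(1-\beta_n^2)V_n\le2(W_n-W_{n+1}).$$

Lemma 2.2, with $w_n=2W_n$, shows that the length is finite. The limit lies in $S$ because $e_n\to0$.

(ii) Put $m_j=\min\{1,\sqrt{2^j\varepsilon(2^j)}\}$. Then $\sum_jm_j=\infty$. The consecutive ratios of $\sqrt{2^j\varepsilon(2^j)}$ have a limit, which is at least $1$ by the ratio test. It follows that $m_{j+1}/m_j\to1$. Set

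$$\delta_j=\frac{m_j}{1+m_1+\dots+m_j},\qquad s_j=\delta_1+\dots+\delta_j .$$

The Abel–Dini theorem gives $s_j\to\infty$ and $\sum_j\delta_j^2<\infty$. Also $\delta_{j+1}/\delta_j\to1$, so (18) holds. Define

$$f(x)=\frac L2\sum_{j\ge1}2^{-j}d(x,K_{s_j})^2. \tag{24}$$

This function is convex and $L$-smooth, and it vanishes only at $0$. Its square root is a weighted $\ell^2$-norm of nonnegative sublinear functions, and is therefore sublinear.

By (18), there is $c$ such that $s_i-s_j\le c\,(1.1)^{i-j}\delta_j$ for all $i>j$. For $u\in K_{s_j}$, estimate (10) now gives

$$f(u)\le\frac L2\|u\|^2\sum_{i>j}2^{-i}(s_i-s_j)^2\le c'\,2^{-j}\delta_j^2\|u\|^2 .$$

Applied to unit vectors of $K_{s_j}$, this completes the verification of condition (a) of Proposition 2.2. Condition (b) holds with $u=P_{K_{s_j}}x$, since $\|u\|\le\|x\|$ and $\|x-u\|^2\le2^{j+1}f(x)/L$.

Finally, if $2^{j-1}\le T_n<2^j$, then $\omega_n/T_n\le2\varepsilon(2^j)\le2\varepsilon(T_n)$. Both conclusions follow from Proposition 2.2. □

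For FISTA and the Chambolle–Dossal rules, $T_n\asymp n^2$. Taking $\varepsilon(t)=1/(t\log^pt)$ for large $t$ gives the second row of the table in Section 1.

We close with a sharp quantitative form of Theorem 1.2. The passage between proximal mappings and alternating projections used in its proof is well known; compare [4].

**Corollary 3.3.** *Let $r$ be a rate. For closed convex sets $A,B$ with $A\cap B\ne\emptyset$, consider $x_{n+1}=P_AP_Bx_n$ with $x_0\in A$.*

*(i) If $\sum_nr(n)/\sqrt n<\infty$ and $d(x_n,B)=O(r(n))$, then $(x_n)$ converges in norm.*

*(ii) Suppose that $r$ is regular and $\sum_nr(n)/\sqrt n=\infty$. Every infinite-dimensional Hilbert space contains a closed hyperplane $A$ and a closed convex cone $B$, with $A\cap B=\{0\}$, such that for some $M$*

$$d(x_n,B)\le M\|x_0\|\,r(n)\qquad(n\ge0,\ x_0\in A),$$

*while norm convergence fails for all $x_0$ in a nonempty relatively open subset of $A$.*

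*Proof.* (i) Apply Theorem 3.1(i) with $f=\frac12d(\cdot,B)^2$, $C=A$, $\alpha_n=\gamma_n=1$ and $\varepsilon=r^2$.

(ii) Write the space as $H\times\mathbb R$. Let $f$ be the function (24) for $L=1$ and $\varepsilon=r^2$. Put

$$A=H\times\{0\},\qquad B=\{(p,t):t\ge\sqrt{2f(p)}\}.$$

Then $B$ is a closed convex cone and $A\cap B=\{0\}$. The function

$$h(x)=\tfrac12d((x,0),B)^2=\min_p\{f(p)+\tfrac12\|x-p\|^2\}$$

is convex and $1$-smooth, and $\sqrt h$ is sublinear. From $f(x)\le2f(p)+2f(x-p)\le2f(p)+\|x-p\|^2$ we get $f/2\le h\le f$. Thus $h$ inherits conditions (a) and (b) of Proposition 2.2.

Moreover, $P_AP_B(x,0)=(x-\nabla h(x),0)$. Apply Proposition 2.2 to $h$ with $\gamma=1$ and $t_n\equiv1$, and note that $\omega_n/T_n\le2r(n)^2$. □
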